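# Setup Costs Make Facility Location and Production Planning Nearly Logarithmically Hard, Even with Identical Facilities on a Line

Claude

*Autonomous unpublished manuscript*

**Romeijn, Sharkey, Shen, and Zhang gave constant-factor approximations for integrated facility location and production planning when production and holding costs are linear and are either facility-invariant or ordered. They asked what happens when production also incurs setup costs. We show that the problem then becomes almost as hard to approximate as set cover. Unless NP has subexponential-time algorithms, no polynomial-time algorithm has a guarantee of $o(\log n/(\log\log n)^2)$ for $n$ customers. This holds even if the facilities are identical and free to open, costs do not vary over time, all locations lie on a line, and each customer has demand in at most four periods. For facility-invariant setup, linear production, and linear holding costs, we give a randomized $O(\log n)$-approximation algorithm that allows any metric and any opening costs. The lower bound for this class is therefore tight up to a factor of $O((\log\log n)^2)$. We also show, unconditionally, that the natural linear programming relaxation has an integrality gap of $\Omega(\log n/\log\log n)$.**

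**Keywords:** facility location; lot-sizing; setup costs; hardness of approximation; integrality gap

## 1. INTRODUCTION

Customers served by the same facility can share its production setups. The amount that they save depends on the timing of their demands, so a firm must decide which customers to group together as well as where to serve them. In this article, we determine how much difficulty this grouping decision adds to facility location when all facilities have the same production costs.

We study the *uncapacitated facility location and production planning* (UFLPP) problem of Romeijn et al. [14]. There are $m$ facilities and $n$ customers in a metric space with distances $c$, and there are $T$ periods. Customer $j$ has demand $d_{jt}$ in period $t$ and total demand $d_j=\sum_t d_{jt}$. Facility $i$ has opening cost $f_i$, concave production costs $P_{it}$, and concave holding costs $H_{it}$. The problem is to

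$$\text{minimize}\quad \sum_i f_iy_i+\sum_{i,j}d_jc_{ij}x_{ij}+\sum_{i,t}\bigl(P_{it}(p_{it})+H_{it}(I_{it})\bigr)$$

subject to

$$\sum_i x_{ij}=1,\qquad x_{ij}\le y_i,\qquad x_{ij},y_i\in\{0,1\},$$

$$I_{i,t-1}+p_{it}=\sum_j d_{jt}x_{ij}+I_{it},\qquad I_{i0}=0,\qquad p_{it},I_{it}\ge0.$$

We say that an instance has *facility-invariant lot-sizing costs* if there are nonnegative numbers $K_t,b_t,h_t$ such that

$$P_{it}(0)=0,\qquad P_{it}(p)=K_t+b_tp\ \text{ for } p>0,\qquad H_{it}(I)=h_tI.$$

Each facility then solves an economic lot-sizing problem (see Wagner and Whitin [17]).

Romeijn et al. [14] reduce set cover to the general problem by giving different facilities different cheap periods. For linear costs, they show that constant factors become possible once this freedom is removed. Facility-invariant linear costs reduce to metric uncapacitated facility location. That problem can now be approximated within $1.463\ldots$ (see Hajiaghayi et al. [8], who build on a result of OpenAI). Linear costs that are ordered across the facilities admit a factor of 6. Section 4 of [14] asks whether constant factors remain possible in these two classes when setup costs are added.

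The closest earlier results concern facilities that share a monotone *submodular* cost function of their customer set, with unweighted connection costs. Svitkina and Tardos [16] gave an $O(\log n)$-approximation for that problem, and Abbasi et al. [1] improved it to $O(\log\log n)$. Elmachtoub et al. [4] recently proved a matching lower bound in the value-oracle model, together with a computational version. Related upper bounds for replenishment problems are due to Nagarajan and Shi [11] and Bosman and Olver [2].

Lot-sizing costs are not submodular. For example, let $K_t=h_t=1$ and $b_t=0$, and let customers 1, 2, 3 demand $1,1,\frac14$ units in periods 1, 2, 3, respectively. Adding customer 2 to $\{3\}$ costs $\frac14$, while adding it to $\{1,3\}$ costs $\frac34$. We show that lot-sizing costs lead to a lower bound exponentially larger than the one for submodular costs.

Call an instance *elementary* if it satisfies the following conditions.

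- It has facility-invariant lot-sizing costs with $K_t=1$, $b_t=0$, and $h_t=h$ for all $t$.
- All opening costs are zero.
- The facilities and customers are points of the real line.
- Every customer has positive demand in at most four periods.

Elementary instances belong to both classes in the question of [14]. Without the setup cost, they would be solved by sending each customer to its nearest facility. With it, we prove that they have no constant-factor approximation unless P = NP, and no $o(\log n/(\log\log n)^2)$-approximation unless NP $\subseteq$ SUBEXP. Here SUBEXP $=\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{N^\epsilon})$. The horizon and the demands in our instances are at most $n^{O(\log n)}$. If the holding cost may vary over time, then $T\le 3n+1$ suffices. Table 1 compares these results with earlier ones.

**TABLE 1.** Bounds for related facility location problems.

| Reference | Facility costs | Result |
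|---|---|---|
| [14] | Facility-dependent, linear | As hard as set cover |
| [14] with [8] | Facility-invariant, linear | Factor $1.463\ldots$ |
| [14] | Ordered, linear | Factor 6 |
| [1], [4] | Common submodular function | $\Theta(\log\log n)$ with a value oracle |
| This article | Elementary instances | No $o(\log n/(\log\log n)^2)$ unless NP $\subseteq$ SUBEXP |
| This article | Facility-invariant lot-sizing | Factor $O(\log n)$, randomized |

Section 2 proves the hardness result. Section 3 gives the algorithm and the integrality gap, and Section 4 lists some remaining questions.

## 2. HARDNESS OF THE UFLPP PROBLEM WITH SETUP COSTS

We first construct a hard covering problem (Section 2.1). We then arrange many copies of it in $D$ levels (Section 2.2). If the covering problem has good solutions, every setup can be used on all $D$ levels. Otherwise, a production plan must either use much larger covers or repair the uncovered requirements. We show that the number of repairs is at most twice the number of setups, however many levels there are. In both cases the cost grows by a factor of order $D$ (Section 2.3).

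### 2.1. A Covering Problem

**Definition 2.1.** A *pair system* consists of a set $X=\{1,\dots,M\}$ of *symbols*, a list of $s$ partitions of $X$ called *tracks*, a positive integer $k$, and a set $\mathcal P$ of pairs of distinct *groups*. A group is a part of a track. Parts of different tracks count as different groups even if they are equal as sets. A set $Z\subseteq X$ *covers* the pair $\{G,G'\}$ if $Z\cap G\cap G'\ne\emptyset$.

- The system is *solvable* if $X$ can be partitioned into sets of size $k$, each of which covers every pair in $\mathcal P$.
- The system is *$D$-resistant* if, for every $Z\subseteq X$ with $|Z|\le Dk$, there are at least $ks/64$ pairs in $\mathcal P$ that $Z$ does not cover, no two of which share a group.

We use two published results. Feige et al. [7] show that, for some constant $\epsilon_0>0$, it is NP-hard to distinguish between the following kinds of 5-regular graphs:

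- *yes-graphs*, which are 3-colorable;
- *no-graphs*, in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

Raz [13] shows that if a two-prover one-round game has value at most $1-\epsilon$, then its $\ell$-fold parallel repetition has value at most $2^{-\gamma\ell}$. The constant $\gamma>0$ depends only on $\epsilon$ and the number of possible answers.

The next proof follows the pattern of the set cover reductions of Lund and Yannakakis [10] and Feige [6]. The use of color permutations to obtain disjoint covers comes from [7]. The additional property that we need is that the uncovered pairs contain a large matching.

**Lemma 2.2.** *Given a 5-regular graph on $N$ vertices and an integer $D\ge2$, one can construct a pair system with*

$$M\le N^{O(\log D)},\qquad s\le D^{O(D)},\qquad |\mathcal P|\le M D^{O(D)},$$

*in time polynomial in these bounds. The system is solvable for a yes-graph and $D$-resistant for a no-graph.*

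**Proof.** Consider the game in which one prover receives a random edge and assigns distinct colors to its endpoints. The other prover receives a random endpoint of that edge and assigns it a color. They win if they agree. For a no-graph, the value is at most $1-\epsilon_0/2$. Put $\lambda=16D$, and repeat the game $\ell=O(\log D)$ times so that the value for a no-graph is at most $1/(24\lambda^2)$.

Let $\mathcal E$ and $\mathcal W$ be the sets of $\ell$-tuples of edges and of vertices. Call $e\in\mathcal E$ and $w\in\mathcal W$ *adjacent* if they are incident in every coordinate. Each $e$ has $2^\ell$ neighbors, each $w$ has $5^\ell$ neighbors, and the questions form a uniformly random adjacent pair. The answer sets $\mathcal A$ and $\mathcal B$ have sizes $6^\ell$ and $3^\ell$. Answers $\alpha,\beta$ win if $\pi_{ew}(\alpha)=\beta$, where $\pi_{ew}:\mathcal A\to\mathcal B$ reads off the colors of the vertices in $w$.

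We also need an $\mathbb F_2$-linear space $\Phi$ of functions $\mathcal B\to\mathbb F_2$ that can take any prescribed values on any set of at most $\lambda$ points. Embed $\mathcal B$ in a field of characteristic 2 with fewer than $2|\mathcal B|$ elements. Let $\Phi$ consist of the polynomials of degree less than $\lambda$, composed with a fixed nonzero linear map to $\mathbb F_2$. Interpolation gives the required property, and $|\Phi|\le(2|\mathcal B|)^\lambda=D^{O(D)}$.

*Construction.* Let $X=\mathbb F_2^2\times\mathcal E\times\mathcal A$ and $k=4|\mathcal E|$. A *block* $B$ consists of some $w\in\mathcal W$ and one neighbor $e_\rho$ of $w$ for each $\rho=(\rho_1,\rho_2)\in\mathbb F_2^2$, with repetitions allowed. The symbols of $B$ are the triples $(\rho,e_\rho,\alpha)$. The *projection* of such a symbol in $B$ is $\pi_{e_\rho w}(\alpha)$.

Each $(\rho,e)$ occurs in $\Delta=2^\ell5^{3\ell}$ blocks, and there are $|\mathcal E|\Delta$ blocks. Greedily divide the blocks into $4\Delta$ classes, some possibly empty, so that blocks in the same class share no symbol. For $\nu\in\{1,2\}$ and $\varphi\in\Phi$, define

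$$G(B,\nu,\varphi)=\bigl\{(\rho,e_\rho,\alpha):\ \rho_\nu=\varphi(\pi_{e_\rho w}(\alpha))\bigr\}.$$

There is one track for each choice of a class, $\nu$, and $\varphi$. Its groups are the sets $G(B,\nu,\varphi)$ for $B$ in the class, together with the set of remaining symbols if there are any. Thus $s=8\Delta|\Phi|$. The pairs are $\{G(B,1,\varphi),G(B,2,\varphi')\}$ for all $B,\varphi,\varphi'$. The size bounds follow.

*Yes-graphs.* Fix a proper coloring and permute the three colors independently in each coordinate. This gives $6^\ell$ strategies $(\alpha(\cdot),\beta(\cdot))$ that always win. Each answer to a given $e$ occurs in exactly one of them. Hence the corresponding sets

$$\{(\rho,e,\alpha(e)):\rho\in\mathbb F_2^2,\ e\in\mathcal E\}$$

partition $X$ and have size $k$. Such a set covers the pair given by $B,\varphi,\varphi'$ through the symbol $(\rho,e_\rho,\alpha(e_\rho))$ with $\rho=(\varphi(\beta(w)),\varphi'(\beta(w)))$.

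*No-graphs.* Let $|Z|\le Dk$. A random block contains at most $4D$ symbols of $Z$ in expectation. Call a block *light* if it contains at most $\lambda$ of them. At least three quarters of the blocks are light.

A block has a *collision* at $\rho\ne\rho'$ if it contains two symbols of $Z$ that have first coordinates $\rho,\rho'$ and equal projections. Fix $\rho\ne\rho'$ and consider the following strategy. The first prover, given $e$, answers with a random $\alpha$ such that $(\rho,e,\alpha)\in Z$. The second prover, given $w$, draws a random neighbor $e'$ and a random $\alpha'$ with $(\rho',e',\alpha')\in Z$, and answers $\pi_{e'w}(\alpha')$. A prover with no available choice answers arbitrarily.

The triple $(w,e,e')$ is distributed as $(w,e_\rho,e_{\rho'})$ in a random block. So the winning probability is at least $\lambda^{-2}$ times the fraction of blocks that are light and have a collision at $\rho,\rho'$. That fraction is therefore at most $1/24$. There are six choices of $\{\rho,\rho'\}$, so at least half of all blocks are light and have no collision.

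Let $B$ be such a block. Its symbols in $Z$ have at most $\lambda$ projections, and each such projection $\beta$ determines the first coordinate $\rho(\beta)$. Choose $\varphi^*\in\Phi$ with

$$\varphi^*(\beta)=\rho_1(\beta)+\rho_2(\beta)+1$$

for all these $\beta$. A symbol of $Z$ in both $G(B,1,\varphi)$ and $G(B,2,\varphi+\varphi^*)$ would satisfy $\rho_1+\rho_2=\varphi^*(\beta)$, which is impossible. Letting $\varphi$ range over $\Phi$ gives $|\Phi|$ uncovered pairs, no two of which share a group. Over all such blocks, we obtain at least $|\mathcal E|\Delta|\Phi|/2=ks/64$ pairs. ■

### 2.2. From Pair Systems to Elementary Instances

Fix a pair system and an integer $D\ge2$. Strings in $X^D$ will index both facilities and periods. The last symbol of a string is the most significant in space, and the first is the most significant in time. This digit-reversal arrangement is familiar from geometric constructions, such as the lower bounds for $\epsilon$-nets of Pach and Tardos [12].

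*Facilities and customers.* There is a facility for every $i=(i_1,\dots,i_D)\in X^D$. A *cell* of level $r\in\{1,\dots,D\}$ is a pair $(u,v)\in X^{r-1}\times X^{D-r}$. Its *region* is the set of facilities that end with $v$. There is one customer for each choice of a cell, a pair in $\mathcal P$, and a track. Thus $n=DM^{D-1}|\mathcal P|s$. Define

$$\Lambda=ksM^{D-1},\qquad Q=\max\{M,s\},\qquad \Gamma=28nQD.$$

The horizon is $T=(s+1)\Gamma^{2D}$, and the holding cost is $h=D\Lambda\Gamma^{-2D}$. Facility $i$ is located at

$$2D\Lambda\,\Gamma^{-3D-2}\sum_{r=1}^D i_r\Gamma^r.$$

The customers of cell $(u,v)$ are located at facility $(u,1,v)$.

*Periods.* Number the tracks from 1, and do the same for the groups within each track. Let $[a]_\tau$ be the number of the group of track $\tau$ that contains symbol $a$. The *code* of a track $\tau$ and a string $\omega\in X^D$ is

$$(\tau,\ [\omega_1]_\tau,\omega_1,\ \dots,\ [\omega_D]_\tau,\omega_D).$$

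All its entries lie in $\{1,\dots,Q\}$. A *window* is a nonempty prefix $z=(z_0,\dots,z_g)$ of a code. Put

$$t(z)=\sum_{l=0}^g z_l\Gamma^{2D-l},\qquad J(z)=\Bigl[t(z)-\tfrac14\Gamma^{2D-g},\ t(z)+\tfrac14\Gamma^{2D-g}\Bigr].$$

Distinct windows of the same length have disjoint intervals. If $z'$ extends $z$, then $J(z')\subseteq J(z)$, because $Q+\frac14\le\frac14\Gamma$. Consequently, the windows whose intervals contain a given period are all prefixes of a single code.

*Demands.* Consider the customer given by a cell $(u,v)$ of level $r$, a pair $\{G,G'\}$, and a track $\mu$. Let $\tau,\tau'$ be the tracks of $G,G'$. The customer has three windows:

1. the window with $g=2r-2$ shared by the codes of $(\mu,\omega)$ for all $\omega$ that begin with $u$;
2. the window with $g=2r-1$ shared by the codes of $(\tau,\omega)$ for all $\omega$ that begin with $ua$ for some $a\in G$;
3. the corresponding window for $\tau'$ and $G'$.

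In each case, no other code extends the window. For each of its windows $z=(z_0,\dots,z_g)$, the customer demands $4\Gamma^g$ units in period $t(z)+2Q\Gamma^{2D-g-1}$, which lies in $J(z)$. It also demands in period 1 the amount that brings its total demand to $d_j=\Gamma^{3D+1-r}$. This amount is positive, since $12\Gamma^{2D-1}<\Gamma^{2D+1}$.

The resulting instance is elementary. The next lemma shows that its regions and windows act as hard constraints.

**Lemma 2.3.** *(a) Suppose that a customer is served in its region, and that its demand for each window $z$ is produced in period $t(z')$ for some code $z'$ extending $z$. Then its connection and holding costs total at most $\Lambda/n$.*

*(b) In a solution of cost less than $D\Lambda$, every customer is served in its region. Moreover, its facility has a setup in $J(z)$ for each of its windows $z$.*

**Proof.** Consider a customer of level $r$. Within its region, the sums $\sum_l i_l\Gamma^l$ differ by at most $2M\Gamma^r$. Its connection cost there is at most $4MD\Lambda/\Gamma$. For a facility outside the region, the sum differs by at least $\Gamma^{r+1}/2$, so the connection cost is at least $D\Lambda$.

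If a code $z'$ extends a customer's window $z=(z_0,\dots,z_g)$, then

$$t(z)\le t(z')\le t(z)+2Q\Gamma^{2D-g-1}.$$

Production in period $t(z')$ is therefore early enough. Its holding cost is at most

$$h\cdot4\Gamma^g\cdot2Q\Gamma^{2D-g-1}=8QD\Lambda/\Gamma.$$

The total in (a) is at most $28QD\Lambda/\Gamma=\Lambda/n$.

If the facility has no setup in $J(z)$, it holds at least $4\Gamma^g$ units for at least $\Gamma^{2D-g}/4$ periods. This costs at least $D\Lambda$, which completes the proof of (b). ■

### 2.3. Analysis of the Reduction

**Lemma 2.4.** *If the pair system is solvable, the instance has a solution of cost at most $3\Lambda$.*

**Proof.** Let $X_0,\dots,X_{q-1}$ be the partition in Definition 2.1, and write $\chi(a)=l$ if $a\in X_l$. Use the facilities $i$ with

$$\sum_{r=1}^D\chi(i_r)\equiv0\pmod q.$$

There are $kM^{D-1}$ of them. Each such facility $i$ sets up in period 1. For every track $\tau$, it also sets up in period $t(z')$, where $z'$ is the code of $(\tau,i)$. The setup costs total $(s+1)kM^{D-1}\le2\Lambda$.

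Consider a customer with cell $(u,v)$ and pair $\{G,G'\}$. The symbols $a$ for which facility $(u,a,v)$ is used form one of the sets $X_l$. Some such $a$ lies in $G\cap G'$. Assign the customer to that facility. Lemma 2.3(a) applies, so all connection and holding costs together are at most $\Lambda$. ■

**Lemma 2.5.** *If the pair system is $D$-resistant, every solution costs at least $D\Lambda/129$.*

**Proof.** We may assume that the solution costs less than $D\Lambda$. For each setup whose period lies in some interval $J(z)$, choose a code that extends all such windows $z$. Let $Y_{i\tau}\subseteq X^D$ be the set of strings $\omega$ for which the code of $(\tau,\omega)$ is chosen at facility $i$. The cost of the solution is at least

$$S=\sum_{i,\tau}|Y_{i\tau}|.$$

Fix a track $\mu$ with $\sum_i|Y_{i\mu}|\le S/s$. Let $\mathcal T_i$ be the tree of all prefixes of strings in $Y_{i\mu}$. Call $(i,u)$ a *node* if $u\in\mathcal T_i$ and $|u|<D$. For each node, fix one symbol $a(i,u)$ such that $u\,a(i,u)\in\mathcal T_i$. There are at most $DS/s$ nodes.

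A *detour* at node $(i,u)$ is a tuple $(i,u,\tau,a)$ such that $a\ne a(i,u)$ and $ua$ is a prefix of a string in $Y_{i\tau}$. We count the detours for fixed $i$ and $\tau$.

- At most $|Y_{i\tau}|$ have $ua\notin\mathcal T_i$, because each string leaves $\mathcal T_i$ at most once.
- At most $|Y_{i\mu}|$ have $ua\in\mathcal T_i$. Indeed, if one child of every internal vertex of a rooted tree is marked, the unmarked children are fewer than the leaves.

Hence the number of detours is at most $S+s\sum_i|Y_{i\mu}|\le2S$.

Each node $(i,u)$ belongs to exactly one cell, namely the cell $(u,v)$ whose region contains $i$. For a given cell, let $Z$ be the set of symbols $a(i,u)$ over its nodes, and let $R$ be the number of detours at its nodes. We claim that

$$\frac{|Z|}{Dk}+\frac{64R}{ks}\ge1.\tag{1}$$

This is immediate if $|Z|>Dk$. Otherwise, take at least $ks/64$ pairs that $Z$ does not cover, no two of which share a group. For one such pair $\{G,G'\}$, with tracks $\tau,\tau'$, consider the customer given by this cell, this pair, and the track $\mu$. By Lemma 2.3(b), its facility $i$ lies in the region and satisfies $u\in\mathcal T_i$. So $(i,u)$ is a node of the cell. By the same lemma, there are $a\in G$ and $a'\in G'$ such that $ua$ and $ua'$ are prefixes of strings in $Y_{i\tau}$ and $Y_{i\tau'}$, respectively.

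Since $Z$ does not cover the pair, $a$ and $a'$ cannot both equal $a(i,u)$. Thus $(i,u,\tau,a)$ or $(i,u,\tau',a')$ is a detour. The track and symbol of a detour determine a group, so different pairs give different detours. This shows that $R\ge ks/64$ and proves (1).

Summing (1) over all $DM^{D-1}$ cells gives

$$DM^{D-1}\le\frac{DS/s}{Dk}+\frac{128S}{ks}=\frac{129S}{ks}.$$

Therefore $S\ge D\Lambda/129$. ■

We can now prove our main result.

**Theorem 2.6.** *For elementary instances of the UFLPP problem, no polynomial-time algorithm has*

1. *a constant approximation guarantee, unless* P = NP*;*
2. *a guarantee of $(\log n)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, unless* NP $\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$*;*
3. *a guarantee of $o(\log n/(\log\log n)^2)$, unless* NP $\subseteq$ SUBEXP*.*

**Proof.** Apply Lemma 2.2 and the construction of Section 2.2 to a graph on $N$ vertices. By Lemmas 2.4 and 2.5, a guarantee below $D/387$ distinguishes yes-graphs from no-graphs. We have

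$$\log n=O(D\log D\log N),$$

and the instance can be written out, with all its periods, in time $2^{O(D^2\log D\log N)}$.

For part 1, take $D$ to be a sufficiently large constant. The reduction is then polynomial.

For part 2, take $D=\lceil(\log N)^{2/\epsilon}\rceil$. The reduction is quasi-polynomial and $\log n=O(D^{1+\epsilon/2}\log D)$. Hence $(\log n)^{1-\epsilon}=o(D)$.

For part 3, fix any $\delta>0$ and take $D=\lceil N^\delta\rceil$. Then $\log n=O(D\log^2D)$, so $\log n/(\log\log n)^2=O(D)$, with constants depending on $\delta$. The guarantee is below $D/387$ for all large $N$. An NP-hard problem can therefore be solved in time $2^{O(N^{2\delta}\log^2N)}$ for every $\delta>0$. ■

The same proof applies to randomized algorithms under the corresponding assumptions for bounded-error randomized time.

In our instances, $\Gamma$ is polynomial in $n$ and $D=O(\log n)$. Thus the horizon and the demands are at most $n^{O(\log n)}$. The long horizon is needed only to keep the holding cost constant.

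**Corollary 2.7.** *If the holding cost may depend on the period, and all other restrictions on elementary instances are kept, then Theorem 2.6 holds for instances with $T\le3n+1$ and encoding length polynomial in $n$.*

**Proof.** At most $3n+1$ periods carry demand. Production in any other period can be postponed to the next of these, or dropped if there is none, at no additional cost. We may therefore delete the other periods and add up the holding costs between the remaining ones. Finally, $m=M^D\le n^2$, and all numbers have $O(\log^2n)$ bits. ■

## 3. APPROXIMATING THE UFLPP PROBLEM WITH FACILITY-INVARIANT LOT-SIZING COSTS

We now allow any metric, any opening costs, and any nonnegative $K_t,b_t,h_t$. For $\sigma\le t$, let $e_{\sigma t}=b_\sigma+\sum_{l=\sigma}^{t-1}h_l$. We introduce a variable $z_{i\sigma}$ for a setup at facility $i$ in period $\sigma$. A variable $w_{ij\sigma t}$ represents the fraction of $d_{jt}$ produced in that setup. The production and holding cost of facility $i$ is

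$$\Pi_i=\sum_\sigma K_\sigma z_{i\sigma}+\sum_j\sum_{\sigma\le t}d_{jt}e_{\sigma t}w_{ij\sigma t}.$$

The natural relaxation, which we call (LP), is to

$$\text{minimize}\quad\sum_if_iy_i+\sum_{i,j}d_jc_{ij}x_{ij}+\sum_i\Pi_i$$

over nonnegative variables, subject to

$$\sum_ix_{ij}=1,\qquad x_{ij}\le y_i,\qquad w_{ij\sigma t}\le z_{i\sigma},\qquad\sum_{\sigma\le t}w_{ij\sigma t}=x_{ij}\ \text{ if } d_{jt}>0.$$

### 3.1. A Rounding Algorithm

Fix an optimal solution of (LP), and put $C_j=\sum_ic_{ij}x_{ij}$. We first show that fractional production plans can be pooled.

**Lemma 3.1.** *Let $U$ be a set of customers and $F$ a set of facilities such that $\sum_{i\in F}x_{ij}\ge\frac12$ for all $j\in U$. Then any single facility can serve $U$ at a production and holding cost of at most $2\sum_{i\in F}\Pi_i$.*

**Proof.** Let $\bar d_t=\sum_{j\in U}d_{jt}$. By Krarup and Bilde [9], the optimal lot-sizing cost for $U$ equals

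$$\min\Bigl\{\sum_\sigma K_\sigma\bar z_\sigma+\sum_{\sigma\le t}\bar d_te_{\sigma t}\bar w_{\sigma t}:\ \sum_{\sigma\le t}\bar w_{\sigma t}=1\text{ if }\bar d_t>0,\quad 0\le\bar w_{\sigma t}\le\bar z_\sigma\Bigr\}.$$

Set $\bar z_\sigma=2\sum_{i\in F}z_{i\sigma}$. Set $\bar w_{\sigma t}=0$ if $\bar d_t=0$, and otherwise set

$$\bar w_{\sigma t}=\sum_{j\in U}\frac{d_{jt}}{\bar d_t}\cdot\frac{\sum_{i\in F}w_{ij\sigma t}}{\sum_{i\in F}x_{ij}}.$$

This solution is feasible and costs at most $2\sum_{i\in F}\Pi_i$. ■

The algorithm combines three known tools. The first is the filtering and clustering of Shmoys et al. [15]. The second is the theorem of Fakcharoenphol et al. [5], which is also used in [1]. It states that for any metric $c$ on a finite set $V$, one can sample in polynomial time an ultrametric $\hat c\ge c$ that stretches each distance by a factor of $O(\log|V|)$ in expectation. The third is the selection of the first element of a set in a random order, as in the least-element lists of Cohen [3].

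---

**Pooling Algorithm**

**Step 1:** Let $B_j=\{i:c_{ij}\le2C_j\}$. Scan the customers in nondecreasing order of $C_j$, and select $B_j$ if it is disjoint from all sets selected so far. Open a cheapest facility in each selected set. Let $V$ be the set of open facilities.

**Step 2:** For every customer or facility $a$, let $o(a)$ be a nearest member of $V$. Sample an ultrametric $\hat c$ on $V$, and put

$$R_j=2\sum_ix_{ij}\,\hat c(o(j),o(i)),\qquad A_j=\{v\in V:\hat c(o(j),v)\le R_j\}.$$

**Step 3:** Order $V$ uniformly at random. Assign each customer $j$ to the first member of $A_j$, and solve the lot-sizing problem at each open facility.

---

**Theorem 3.2.** *For facility-invariant lot-sizing costs, the Pooling Algorithm runs in polynomial time. Its expected cost is $O(\log(1+\min\{m,n\}))$ times the value of (LP).*

**Proof.** Each step takes polynomial time, and $|V|\le\min\{m,n\}$. By Markov's inequality, $\sum_{i\in B_j}y_i\ge\frac12$. Since the selected sets are disjoint, the opening cost is at most $2\sum_if_iy_i$.

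Every $B_j$ meets a selected set $B_{j'}$ with $C_{j'}\le C_j$, so $c(j,o(j))\le6C_j$. For any facility $i$, it follows that

$$c(o(j),o(i))\le2c(i,o(j))\le2c_{ij}+12C_j.$$

Hence $\mathbb E[R_j]=O(\log|V|)\,C_j$. Customer $j$ is served within distance $6C_j+R_j$, which gives the required bound on the connection cost.

For $v\in V$, let $U_v$ be the set of customers assigned to $v$, and let

$$F_v=\{i:o(i)\in A_j\text{ for some }j\in U_v\}.$$

By Markov's inequality, the facilities $i$ with $o(i)\in A_j$ carry at least half of the assignment of $j$. Lemma 3.1 therefore bounds the total production and holding cost by $2\sum_v\sum_{i\in F_v}\Pi_i$.

It remains to bound the number of sets $F_v$ that contain a fixed facility $i$. Condition on $\hat c$. Balls of an ultrametric that share a point are nested. We can therefore list $V$ so that every $A_j$ containing $o(i)$ is an initial segment. If $i\in F_v$, then $v$ comes first in the random order among the members of one such segment. In particular, it precedes all earlier members of the list. For the $l$th member of the list, this has probability $1/l$. Thus $i$ lies in at most $1+\ln|V|$ sets $F_v$ in expectation. ■

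### 3.2. The Integrality Gap

The construction of Section 2.2 also gives explicit examples that need no complexity assumption.

**Theorem 3.3.** *There are elementary instances with arbitrarily large $n$ on which (LP) has an integrality gap of $\Omega(\log n/\log\log n)$.*

**Proof.** Let $M=16D$ and $k=4$. For every $G\subseteq X$, create a track with parts $G$ and $X\setminus G$, omitting an empty part. We regard a nonempty set $G$ as a group of its own track. Then $s=2^M$. Let $\mathcal P$ consist of all pairs of distinct sets $G,G'$ with $|G\cap G'|\ge M/4$.

We claim that this system is $D$-resistant. It suffices to consider sets $Z$ of size exactly $Dk=M/4$. At least half of all sets $G$ satisfy $|G\setminus Z|\ge M/4$. Match each of them with its symmetric difference with $Z$. Two matched sets intersect in $G\setminus Z$, so they form a pair in $\mathcal P$ that $Z$ does not cover. This gives at least $s/4\ge ks/64$ pairs, as claimed. By Lemma 2.5, the optimal cost is at least $D\Lambda/129$.

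For a fractional solution, open all facilities. Give every facility $i$ a setup of value $4/M$ in period 1 and in the period of the code of $(\tau,i)$ for each track $\tau$. These setups cost $4(s+1)M^{D-1}\le2\Lambda$. Divide a customer with cell $(u,v)$ and pair $\{G,G'\}$ equally among the facilities $(u,a,v)$ with $a\in G\cap G'$. Each share is at most $4/M$, so it can be produced as in Lemma 2.3(a). The value of (LP) is therefore at most $3\Lambda$.

The gap is at least $D/387$. Since $\log n=O(D\log D)$, the result follows. ■

## 4. SUMMARY AND CONCLUDING REMARKS

Unless P = NP, neither of the constant-factor results of [14] for linear costs extends to setup costs. For facility-invariant lot-sizing costs, a randomized algorithm achieves $O(\log n)$. No randomized polynomial-time algorithm achieves $o(\log n/(\log\log n)^2)$ unless NP has randomized subexponential-time algorithms. The lower bound needs only one setup cost, one holding cost, and locations on a line.

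Several questions remain. One is to remove the factor of $(\log\log n)^2$ between the two bounds. Another is whether $O(\log n)$ can be achieved for ordered facilities with setup costs, where our lower bound applies but our algorithm does not. Finally, our nearly logarithmic lower bound uses demands whose ratios are superpolynomial in $n$, and better guarantees may be possible when these ratios are polynomially bounded.
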